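# A SZEGŐ–WIDOM THEOREM FOR DOUBLY ORTHOGONAL FUNCTIONS ON PIECEWISE SMOOTH CONDENSERS

Claude

*Autonomous unpublished manuscript*

This note finds the asymptotic behavior of the quantities in the following theorem of Davis [5] on approximation in two regions:

*Let $K$ be a compact subset of a plane domain $\Omega$, and let $\|\cdot\|_K$, $\|\cdot\|_\Omega$ be $L^2$ norms for functions analytic in $\Omega$. Let $e_1,e_2,\dots$ be a complete system, orthogonal in both norms, with $\|e_j\|_K=1$, $\|e_j\|_\Omega^2=k_j$ and $k_1\le k_2\le\cdots$. If $h=\sum h_je_j$ and $\sum k_j|h_j|^2>M^2$, then*

$$(\alpha)\qquad \beta(M)=\inf\{\|h-b\|_K:\ \|b\|_\Omega\le M\}$$

*is attained at $b=\sum(1+k_j/\lambda)^{-1}h_je_j$ for a suitable $\lambda>0$.*

Rosenblum [14] recast this as a resolvent formula for closed operators. To use the formula one must know the $k_j$ and $e_j$. The limit of $k_j^{1/j}$ is determined by the capacity of the condenser $(K,\Omega)$; see [5], [7], [17], and [1] for the history. Asymptotic formulas for $k_j$ itself are known in doubly connected situations: for Jordan domains [11], and for a Szegő measure on a real interval in the disc [2]. For several real intervals, Bertola, Katsevich and Tovbis [4] showed by Riemann–Hilbert methods that a theta divisor governs the singular values of a finite Hilbert transform. We know of no such result for general plane sets with several components. For orthogonal polynomials the corresponding theorem is Widom's [16].

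We treat any finite number of piecewise smooth components with arbitrary measures of Szegő class, and Davis' area norms when the boundaries are smooth. The $k_j$ are then governed by the zeros of an explicit theta series.

Assume that $\Omega$ is bounded, that $R=\Omega\setminus K$ is connected, and that the complement of $R$ in the sphere has components $D_1,\dots,D_N$, none a point. Number them so that $K=D_1\cup\dots\cup D_r$. Each $\partial D_i$ is to be a finite union of $C^2$ arcs, meeting only at endpoints and at nonzero angles. For $i>r$ it is to be a Jordan curve. The components of $K$ may be, for example, polygons, arcs or trees. Let $\omega$ be harmonic in $R$, equal to $0$ on $\partial K$ and $1$ on $\partial\Omega$.

A *weight* is a function $w\ge0$ on $\partial R$ that is integrable for arc length and whose logarithm is integrable for harmonic measure. We fix a weight and allow two independent choices for each norm.

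- $\delta_K=0$: $\|f\|_K^2=\int|f|^2d\mu$, where $\mu$ is any finite positive measure on $K$ whose density with respect to arc length on $\partial K$ is $w$.
- $\delta_\Omega=0$: $\|f\|_\Omega^2=\int_{\partial\Omega}|f|^2w\,ds$, for $f$ in the Smirnov class $N^+(\Omega)$.
- $\delta_K=1$ or $\delta_\Omega=1$: the norm in question is the $L^2$ norm for area. Its boundary must then consist of disjoint $C^\infty$ Jordan curves, and $w=1/|\nabla\omega|$ there.

For $x\in\mathbb R^N$ with $\sum x_i=0$, let $\sigma_x$ be the real measure on $\partial R$ with mass $x_i$ on $D_i$ whose logarithmic potential is constant on each $D_i$. Put $x(K)=x_1+\dots+x_r$ and

$$E(x,y)=\iint\log\frac1{|z-\zeta|}\,d\sigma_x(z)\,d\sigma_y(\zeta),\qquad E(x)=E(x,x).$$

This form is positive definite. Let $x^*$ be the vector with $x^*(K)=1$ whose potential is constant on $K$ and constant off $\Omega$, and put $\varrho=e^{2E(x^*)}$. Let $\Lambda$ be the lattice of integer vectors with sum zero, and define

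$$\Theta(\lambda)=\sum_{m\in\Lambda}b_m\lambda^{m(K)},\qquad b_m=\exp\Big(-E(m)+\int\log w\,d\sigma_m\Big).$$

The main result is

**Theorem 1.** *Under these hypotheses $\Theta$ has a unique factorization*

$$(1.1)\qquad \Theta(\lambda)=\mathrm{const}\prod_{j\ge1}(1+\lambda/\kappa_j)\prod_{j\le0}(1+\kappa_j/\lambda),\qquad 0<\kappa_j\le\kappa_{j+1},$$

*and as $j\to\infty$,*

$$(1.2)\qquad k_j=(1+o(1))\,(j\log\varrho)^{\delta_K-\delta_\Omega}\,\kappa_j .$$

*There are a positive continuous function $\Psi$ on a torus of dimension $N-2$ and points $\alpha,x_w$ of that torus, with only $x_w$ depending on $w$, such that*

$$(1.3)\qquad \kappa_j=\varrho^{\,j}\exp\Big(-\int\log w\,d\sigma_{x^*}\Big)\,\Psi(x_w+j\alpha).$$

*The logarithmic condition on $\partial K$ is necessary: if the density of an infinitely supported $\mu$ violates it, then $j^{\delta_\Omega}\varrho^{-j}k_j\to\infty$.*

For $N=2$, (1.1) is Jacobi's triple product and $\Psi=\varrho^{-1/2}$. For $N>2$ the last factor in (1.3) can oscillate. For instance, take $K=\{|z^2-1|\le a\}$ and $\Omega=\{|z^2-1|<b\}$, where $a<1<b$, with the measure $|d\arg(z^2-1)|$ on both boundaries. The case $N=2$, applied to even and odd functions separately, shows that $\varrho^{-j}k_j$ has the two limit points $1/\varrho$ and $a/\varrho$.

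The proof rests on three lemmas. The first two solve the doubly orthogonal problem exactly for functions analytic only in $R$. The third transfers the solution to $\Omega$. Dividing by a large zero-free function is Widom's device [16]. Recognizing a determinant as a theta function from its quasi-periodicity is an idea familiar from Segal and Wilson [15]; see also [6].

Let $\Gamma_i$ be $\partial D_i$ as seen from $R$, so that two-sided arcs count twice, and let $\Gamma=\bigcup\Gamma_i$. Let $H=H(w)$ be the Hilbert space $N^+(R)\cap L^2(\Gamma,w\,ds)$. Its inner product is $P+Q$, where $P$ is the integral over the $\Gamma_i$ with $i\le r$ and $Q$ is the integral over $\partial\Omega$. We abbreviate $P(g,g)$ to $P(g)$, and likewise for other forms.

Solving the Dirichlet problem for $\log w$ and removing periods gives $w=c|S|^2$. Here $c$ is constant on each $\Gamma_i$, and $S$ is outer with a single-valued logarithm. Thus $H(w)=S^{-1}H(1)$. The space $H(1)$ is its own annihilator in $L^2(\Gamma,ds)$ for the pairing $\int fg\,dz$. This is classical for smooth boundaries [3]. It carries over by conformal mapping, since the derivative of the map is outer and has a square root. For the boundary regularity of conformal maps we refer to [13].

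Let $\gamma_i\subset R$ be a contour close to $D_i$, with $D_i$ on its left. For $z$ on its right put

$$C_ig(z)=\frac1{2\pi i}\int_{\gamma_i}\frac{g(\zeta)\,d\zeta}{z-\zeta}.$$

This defines a function analytic off $D_i$, and the $C_i$ are complementary idempotents. For $k\ne i$ the map $g\mapsto C_kg|_{\Gamma_i}$ is an integral of rank one operators, hence of trace class. So the $C_i$ are bounded on $H$. Moreover, if $A_i=A_i(w)$ represents the form $\int_{\Gamma_i}g\bar h\,w\,ds$ on $H$, then $A_i-C_i$ is of trace class. Write $n_i(w)$ for its trace.

**Lemma 1.** $\displaystyle n_i(w)=\sum_m m_ib_m\Big/\sum_m b_m.$

**Proof.** Suppose $U$ is outer in $R$, has winding number $m_i$ along $\gamma_i$, and $|U|^2w$ is a weight. Multiplication by $U$ maps $H(|U|^2w)$ unitarily onto $H(w)$ and intertwines the $A_i$. Also

$$(U^{-1}C_iU-C_i)g(z)=\frac1{2\pi i}\int_{\gamma_i}\frac{U(\zeta)/U(z)-1}{z-\zeta}\,g(\zeta)\,d\zeta .$$

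This is again an integral of rank one operators, and its trace is found by putting $z=\zeta$ in the kernel. Therefore

$$(1.4)\qquad \operatorname{tr}(U^{-1}C_iU-C_i)=-m_i,\qquad n_i(|U|^2w)=n_i(w)-m_i .$$

The function $S$ has winding numbers zero, and $\int\log|S|\,d\sigma_m=0$ by Green's formula. So we may suppose that $w=c=(c_1,\dots,c_N)$.

We next show that $n_i(1/c)=-n_i(c)$. Define $X:H(c)\to L^2(\Gamma_i,ds)$ by $Xg=c_i^{1/2}g|_{\Gamma_i}$. Let $\Pi_i$ be the orthogonal projection onto $XC_iH$, which is the Hardy space of the complement of $D_i$. Put $Y=XC_i$ and $Z=(X|C_iH)^{-1}\Pi_i$. Then $X^*X=A_i$, $ZY=C_i$ and $YZ=\Pi_i$.

The operator $X-Y$ is of trace class. So is $X^*-Z$, because $X^*\Pi_i-Z=(A_i-C_i)Z$ and $(I-\Pi_i)X=(I-\Pi_i)(X-Y)$. Hence

$$n_i(c)=\operatorname{tr}\big[(X^*-Z)X+Z(X-Y)\big]=\operatorname{tr}(XX^*-\Pi_i).$$

Here $XX^*$ is the compression to $L^2(\Gamma_i)$ of the orthogonal projection $P_c$ of $L^2(\Gamma)$ onto $c^{1/2}H(1)$. By the annihilator property, the conjugation $Jf=\overline{f\,dz/ds}$ satisfies $JP_cJ=I-P_{1/c}$. Likewise $J\Pi_iJ=I-\Pi_i$ on $L^2(\Gamma_i)$. The trace above is real, so it changes sign when $c$ is replaced by $1/c$.

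Now consider the Fredholm determinant

$$F(c)=\det\Big[\Big(\sum c_iA_i(1)\Big)\Big(\sum c_i^{-1}C_i\Big)\Big].$$

It is analytic for nonzero complex $c_i$ and homogeneous of degree zero, so $F(c)=\sum_{m\in\Lambda}f_mc^m$. For positive $c$ it does not vanish, and $A_i(c)=(\sum c_kA_k(1))^{-1}c_iA_i(1)$. Differentiation gives $c_i\,\partial\log F/\partial c_i=n_i(c)$. In particular $F(1/c)=F(c)$.

For $m\in\Lambda$ let $U_m$ be analytic in $R$ with $\log|U_m(z)|=\int\log|z-\zeta|\,d\sigma_m(\zeta)$. Its winding numbers are the $m_i$. The boundary values of $|U_m|^2$ form a positive vector $u$ with $u^{m/2}=e^{-E(m)}$. By (1.4), $F(uc)=\mathrm{const}\cdot c^{-m}F(c)$. Taking $c=u^{-1/2}$ shows that the constant is $e^{E(m)}$. Comparing constant terms gives $f_m=e^{-E(m)}f_0$, and the lemma follows. ∎

Put $C=\sum_{i>r}C_i$. Its range $H_\Omega$ consists of the members of $H$ that are analytic in $\Omega$. Suppose $\Pi$ is a bounded idempotent and $\Pi-C$ is of trace class. Then $C:\Pi H\to H_\Omega$ and $\Pi:H_\Omega\to\Pi H$ are inverse modulo trace class. The trace formula for the Fredholm index gives

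$$(1.5)\qquad \operatorname{ind}(C|\Pi H)=\operatorname{tr}(\Pi-\Pi C\Pi)-\operatorname{tr}(C-C\Pi C)=\operatorname{tr}(\Pi-C).$$

**Lemma 2.** *$H$ has a basis $g_j$, $j\in\mathbb Z$, orthogonal for both $P$ and $Q$, such that $P(g_j)=1$ and the numbers $\kappa_j=Q(g_j)$ satisfy (1.1) and (1.3). If $\Pi$ is the orthogonal projection onto the closed span of the $g_j$ with $j\ge1$, then $\Pi-C$ is of trace class and has trace zero.*

**Proof.** The operator $A=\sum_{i\le r}A_i$ equals $I-C$ modulo trace class. So $A-A^2$ is of trace class, and $0$ and $1$ lie in the essential spectrum of $A$. Neither is an eigenvalue, by boundary uniqueness. Thus $A$ has a basis of eigenvectors $g_j$, $j\in\mathbb Z$, with eigenvalues $(1+\kappa_j)^{-1}$, where the $\kappa_j$ are nondecreasing and $\sum_{j\ge1}\kappa_j^{-1}+\sum_{j\le0}\kappa_j<\infty$. It follows that $\Pi-C$ is of trace class. Its trace is an integer by (1.5), and we shift the numbering to make it zero.

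Multiply $w$ by $\lambda>0$ on $\partial K$. The eigenvalues of $A$ become $\lambda/(\lambda+\kappa_j)$, and Lemma 1, summed over $i\le r$, gives

$$\frac{\lambda\Theta'(\lambda)}{\Theta(\lambda)}=\sum_{j\ge1}\frac{\lambda}{\lambda+\kappa_j}-\sum_{j\le0}\frac{\kappa_j}{\lambda+\kappa_j}.$$

Integration yields (1.1). If $\lambda$ is not one of the $\kappa_j$, the winding number of $\Theta$ on the circle of radius $\lambda$ is the largest $j$ with $\kappa_j<\lambda$. So the factorization is unique, and each $\kappa_j$ depends continuously on $\Theta$.

Define $x=x_w$ by requiring $\int\log w\,d\sigma_y=-2E(x,y)$ for all $y$. Every $x$ arises from a locally constant weight. Since $\Theta$ is a multiple of $\sum e^{-E(m+x)}\lambda^{m(K)}$ and $E(y,x^*)=y(K)E(x^*)$, we have

$$(1.6)\qquad \kappa_j(x+m)=\kappa_{j+m(K)}(x),\qquad \kappa_j(x+tx^*)=\varrho^t\kappa_j(x).$$

Thus $\Psi(x)=\varrho^{-x(K)}\kappa_0(x)$ is invariant under $\mathbb Rx^*$ and under those $m\in\Lambda$ with $m(K)=0$. The quotient is a torus of dimension $N-2$. Take for $\alpha$ any $m$ with $m(K)=1$. Then $\kappa_j(x)=\varrho^{\,j+x(K)}\Psi(x+j\alpha)$, which is (1.3). ∎

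We now prepare the passage to $\Omega$. Let $\lambda_n\to\infty$, and let $l_n$ be integers such that $\log\lambda_n-l_n\log\varrho$ is bounded. Choose $m^{(n)}\in\Lambda$ with $m^{(n)}(K)=l_n$ and $m^{(n)}-l_nx^*$ bounded. A constant multiple $U_n$ of $U_{m^{(n)}}$ then satisfies

$$|U_n|^2=\lambda_n^{\omega}e^{v_n},$$

where $v_n$ is bounded in the finite dimensional space $\mathcal V$ of harmonic functions that are constant on each $\Gamma_i$. Pass to a subsequence so that $v_n\to v$. Let $P_\infty,Q_\infty$ be the forms for the weight $w_\infty=e^vw$. By (1.6),

$$(1.7)\qquad \kappa_{j+l_n}/\lambda_n=\kappa_j(e^{v_n}w)\to\kappa_j(w_\infty).$$

On $H_\Omega$ define

$$p_n(y)=(\log\lambda_n)^{\delta_K}\|y\|_K^2,\qquad q_n(y)=\lambda_n^{-1}(\log\lambda_n)^{\delta_\Omega}\|y\|_\Omega^2 .$$

For $i\le r$ let $\psi_i$ map $|\xi|>1$ conformally onto the complement of $D_i$, fixing $\infty$. It is Hölder continuous on the unit circle, and we use it to identify that circle with $\Gamma_i$. Let $\mathcal E$ be the linear span of the functions $(\psi_i^{-1})^{-k}$, $i\le r$, $k\ge1$.

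**Lemma 3.** *There is a finite singular measure $\nu$ on $\Gamma_1\cup\dots\cup\Gamma_r$ for which the following hold. Throughout, $y_n\in H_\Omega$.*

(i) *If $p_n(y_n)+q_n(y_n)$ is bounded, then $y_n/U_n$ is locally bounded in $R$. If it also converges to $g$, then $g\in H$, $P_\infty(g)\le\liminf p_n(y_n)$ and $Q_\infty(g)\le\liminf q_n(y_n)$.*

(ii) *Let $h_n=f_n+\pi_n$, where the $f_n\in H_\Omega$ converge uniformly near $K$ and the $\pi_n$ converge in a finite dimensional subspace of $\mathcal E$. Let $h$ be the limit near $K$. Then $(I-C)(U_nh_n)\to0$ locally uniformly off $K$, and*

$$\limsup p_n\big(C(U_nh_n)\big)\le P_\infty(h)+\int|h|^2d\nu .$$

(iii) *If $y_n/U_n\to g\in H$ locally uniformly and in $L^2(\partial\Omega,w\,ds)$, then $q_n(y_n)\to Q_\infty(g)$.*

(iv) *If $y_n/U_n$ is bounded in $H$ and $p_n(y_n)\to0$, then $P_\infty(y_n/U_n)\to0$.*

**Proof.** Put $\tau=\frac12\log\lambda_n$ and $u_n=y_n/U_n$. For $i\le r$, the function $U_n\circ\psi_i$ continues by reflection into a fixed annulus inside the unit circle, and it tends to zero uniformly on a smaller circle. So on $\Gamma_i$ it tends to zero weak-star, and the nonpositive part of its Fourier series tends to zero uniformly. Moving $\gamma_i$ onto $\Gamma_i$ shows that $C_i(U_nh_n)\to0$ locally uniformly off $D_i$. This proves the first assertion of (ii).

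For each type of norm we prove the relevant parts of (ii)–(iv). We also show that, under the hypothesis of (i), the boundary values of $u_n$ have weak limit points and that these obey the inequalities in (i). For $\delta_\Omega=0$ all of this is immediate.

*The case $\delta_K=0$.* For a function $u$ on $\Gamma$, let $[u](z)$ be the sum of its values at the points lying over $z\in\partial K$. Along a smooth two-sided arc, the arguments of $U_n$ on the two sides differ by $\tau\chi$, a constant, and a convergent function. Here $|\chi'|$ is the sum of the two values of $|\nabla\omega|$, which is positive. The Riemann–Lebesgue lemma removes the cross term, so

$$(1.8)\qquad \int_{\partial K}|[U_nu]|^2w\,ds\to P_\infty(u),\qquad u\in L^2(\Gamma,w\,ds).$$

We have $P_\infty(u_n)\le(2+o(1))p_n(y_n)$, which gives (iv) and weak compactness. If $u_n\to u$ weakly, then $\int_{\partial K}y_n\overline{[U_nu]}\,w\,ds\to P_\infty(u)$. Schwarz' inequality and (1.8) give $P_\infty(u)\le\liminf p_n(y_n)$.

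For (ii) we use Pommerenke's formula [12] for the Faber polynomials $F_k$ of $D_i$:

$$F_k(z)=\int_{|\xi|=1}\xi^k\,d\theta_z(\xi),\qquad d\theta_z=\pi^{-1}d\arg(\psi_i(\xi)-z),\qquad z\in D_i,\ k\ge1 .$$

It results from taking imaginary parts in $\log((\psi_i(\xi)-z)/\xi)=\mathrm{const}-\sum F_k(z)\xi^{-k}/k$. Since the boundary is piecewise $C^2$, the variation of $\theta_z$ is bounded uniformly in $z$. The measure $\theta_z$ is absolutely continuous apart from atoms at the points over $z$. These have mass at most $2$, and mass $1$ unless $z$ is a vertex.

If $U_nh_n=\sum a_k\xi^k$ on $\Gamma_i$, then $(I-C_i)(U_nh_n)=\sum_{k\ge0}a_kF_k$ on $D_i$. The sum $\sum_{k\le0}a_k\xi^k$ tends to zero uniformly. Indeed, this holds when $h_n=1$. In general the $h_n$ converge in a Hölder norm, so the commutator of $h_n$ with the Riesz projection has kernels in a compact subset of $L^1$, and these annihilate $U_n$ in the limit.

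Hence $C(U_nh_n)(z)=\int U_nh_n\,d\theta_z+o(1)$ uniformly on $D_i$. By weak-star convergence,

$$C(U_nh_n)(z)-\sum_{\psi_i(\xi)=z}\theta_z(\{\xi\})\,(U_nh)(\xi)\to0$$

boundedly at every point of $D_i$. Apply (1.8) to the part $w\,ds$ of $\mu$. Define $\nu$ by letting $\int u\,d\nu$ be a large fixed multiple of $\int_{\partial K}[u]\,(d\mu-w\,ds)$. This measure is singular, and (ii) follows.

*The area norms.* Let $D$ be $\Omega$ or a component of the interior of $K$, and let $d$ be the distance to $\partial D$. We define $V_n$ in a thin collar inside $D$. If $D=\Omega$, put $V_n=\lambda_n^{-1/2}U_n$. Otherwise, continue $U_n$ across $\partial D$ by extending a basis of $\mathcal V$ and its conjugates smoothly. In either case

$$|V_n|^2=e^{v_n-2\tau|\nabla\omega|d+O(\tau d^2)},\qquad \frac{|\partial V_n|}{|V_n|}=\tau|\nabla\omega|+O(1+\tau d),\qquad \frac{|\bar\partial V_n|}{|V_n|}=O(\tau d).$$

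So for smooth $\chi$ supported in the collar,

$$(1.9)\qquad 2\tau\iint_D|V_n\chi|^2\to\int_{\partial D}|\chi|^2w_\infty\,ds .$$

For analytic $y$, Stokes' formula gives $\int_{\partial D}y\,\overline{V_n\chi}\,dz=2i\iint_Dy\,\overline{\partial(V_n\chi)}$. Take $y=y_n$ in the inner case and $y=\lambda_n^{-1/2}y_n$ in the outer. Then

$$\Big|\int_{\partial D}u_n\bar\chi\,e^{v_n}dz\Big|^2\le\Big(2\tau\iint_D|y|^2\Big)\Big(\int_{\partial D}|\chi|^2e^vw^{-1}ds+o(1)\Big).$$

Thus the $u_n$ are bounded as distributions on $\partial D$, and their limit points lie in $L^2$ and obey the required inequality.

For (ii) take $\nu=0$, and extend the $h_n$ to functions supported in the collar and convergent in $C^1$. By the Cauchy–Pompeiu formula, $C(U_nh_n)-V_nh_n$ is, on $K$, the Cauchy transform of a function that is $O((1+\tau d)|V_n|)$. It is therefore $O(\tau^{-1}\log\tau)$, and (1.9) gives (ii).

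For (iii), the $u_n$ converge in the Hardy space of a collar $1-t_0<\omega<1$. By the coarea formula and the maximum principle,

$$q_n(y_n)=\int_0^{t_0}2\tau e^{-2\tau t}\int_{\omega=1-t}\frac{|u_n|^2e^{v_n}}{|\nabla\omega|}\,ds\,dt+o(1)\to Q_\infty(g).$$

For (iv), let $T$ be the strip $d<1/\tau$ inside $K$. The integral of $|y_n|^2$ over the $2/\tau$ neighborhood of $\partial K$ is $O(1/\tau)$, so $\iint_T|y_n'|^2=O(\tau)$ by Cauchy's estimate. Hence

$$\int_{\partial K}|y_n|^2ds\le\mathrm{const}\iint_T\big(\tau|y_n|^2+|y_n||y_n'|\big)=O\big(p_n(y_n)^{1/2}\big).$$

It remains to finish (i). Let $u$ be a weak limit on all of $\Gamma$ of a subsequence of the $u_n$. The function $S$ is smooth on the boundaries that belong to area norms. So $Su$ annihilates the members of $H(1)$ that are smooth on those boundaries. These are dense, whence $Su\in H(1)$ and $u\in H$. Cauchy's formula for $Su_n$ shows that the subsequence converges to $u$ locally uniformly. ∎

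We also need the theorem of Szegő, Kolmogorov and Kreĭn (see [10]). If a finite measure on the circle has density $W$ with $\log W\in L^1$ and singular part $\nu$, then the closure of the polynomials in its $L^2$ space is $(N^+\cap L^2(W))\oplus L^2(\nu)$. Applied to each $\Gamma_i$ with $i\le r$, it shows that

$$(1.10)\qquad \{(\pi,\pi):\pi\in\mathcal E\}\ \text{ is dense in }\ (I-C)H\oplus L^2(\nu).$$

**Proof of Theorem 1.** Fix a small $\eta>0$. Call $\lambda$ admissible if $|\log(\lambda/\kappa_j)|\ge\eta$ for all $j$, and let $l(\lambda)$ be the largest $j$ with $\kappa_j<\lambda$. We claim that, for large admissible $\lambda$, exactly $l(\lambda)$ of the $k_j$ are less than $\lambda(\log\lambda)^{\delta_K-\delta_\Omega}$. By (1.3), a unit interval contains a bounded number of the $\log\kappa_j$. So each $\kappa_j$ lies between admissible numbers whose ratio is $e^{O(\eta)}$, and the claim implies (1.2).

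It suffices to verify the claim along a subsequence of any admissible sequence $\lambda_n\to\infty$. Use the preceding notation with $l_n=l(\lambda_n)$. Since $H_\Omega$ is dense for the norm $\|\cdot\|_\Omega$, the number to be found is the largest dimension of a subspace of $H_\Omega$ on which $p_n-q_n$ is positive definite.

Let $\Pi$ be the projection of Lemma 2 for the weight $w_\infty$. Put $H^-=\Pi H$ and $H^+=\ker\Pi$. By (1.7), $\kappa_0(w_\infty)<1<\kappa_1(w_\infty)$. Hence $P_\infty-Q_\infty$ is uniformly positive on $H^+$ and uniformly negative on $H^-$.

*The number is at least $l_n$.* By (1.4), $\operatorname{tr}(U_n\Pi U_n^{-1}-C)=-l_n$. So by (1.5) the map $U_n\Pi U_n^{-1}:H_\Omega\to U_nH^-$ has index $l_n$. Its kernel $H_\Omega\cap U_nH^+$ therefore has dimension at least $l_n$. We show that $p_n-q_n$ is eventually positive definite there.

Otherwise, along a subsequence, there are $y_n=U_nu_n$ in $H_\Omega$ with $u_n\in H^+$, $\|u_n\|=1$ and $p_n(y_n)\le q_n(y_n)$. We may assume that $u_n\to g\in H^+$ weakly. Then $Cu_n=(C-\Pi)u_n$ converges in norm, and $(I-C)u_n$ converges uniformly on $\partial\Omega$. By (iii) and (i), $q_n(y_n)\to Q_\infty(g)$ and $P_\infty(g)\le Q_\infty(g)$. Thus $g=0$, so $Q_\infty(u_n)\to0$ and $p_n(y_n)\to0$. Now (iv) contradicts $\|u_n\|=1$.

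*The number is at most $l_n$.* The map $g\mapsto((I-C)g,-Cg)$ from $H^-$ to $(I-C)H\oplus L^2(\nu)$ is compact. By (1.10) it can be approximated in norm by $g\mapsto(Gg,Gg)$, where $G$ takes values in a finite dimensional $\mathcal E_0\subset\mathcal E$. Then $h=Cg+Gg$ is close to $g$ in $H$ and small in $L^2(\nu)$. So on $W=(C+G)H^-$ we have, for some $\epsilon>0$,

$$(1.11)\qquad Q_\infty(h)-P_\infty(h)-\int|h|^2d\nu\ge\epsilon\|h\|^2 .$$

Since $C|W$ has the same index as $C|H^-$, namely zero, $W$ has codimension $\dim\mathcal E_0$ in $H_\Omega+\mathcal E_0$. Replace the finitely many functionals that define $W$ by nearby linear combinations of evaluations at points of $R$. The codimension is unchanged, and (1.11) persists with a smaller $\epsilon$. By (1.4) and (1.5), the map $h\mapsto C(U_nh)$ has index $-l_n$ on $H_\Omega$, and hence also on $W$.

We show that for large $n$, every nonzero $h\in W$ has $p_n(C(U_nh))<q_n(C(U_nh))$. The map is then injective on $W$, so $p_n-q_n$ is negative definite on a subspace of codimension $l_n$, as required.

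Suppose that $h_n\in W$ are exceptions, and put $y_n=C(U_nh_n)$. Normalize so that the maximum of $|h_n|$ on $\gamma_1\cup\dots\cup\gamma_r$ is $1$. A subsequence satisfies the hypotheses of (ii). So $p_n(y_n)$ is bounded, and therefore so is $q_n(y_n)$. By (i) and (ii), along a further subsequence $y_n/U_n$ and $h_n$ converge locally uniformly to the same $h\in H$. This $h$ is nonzero and lies in $W$. But

$$Q_\infty(h)\le\liminf q_n(y_n)\le\limsup p_n(y_n)\le P_\infty(h)+\int|h|^2d\nu,$$

contrary to (1.11). This proves (1.2).

Finally, suppose the logarithmic condition fails on $\partial K$. Adding $\epsilon\,ds$ to $\mu$ does not increase any $k_j$. On $\partial K$ the measure $\sigma_{x^*}$ is positive and comparable with harmonic measure, so $\int_{\partial K}\log(w+\epsilon)\,d\sigma_{x^*}\to-\infty$ as $\epsilon\to0$. Since $\Psi$ has a positive lower bound, (1.2) and (1.3) give the last assertion. ∎

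The same method shows that the $e_j$ are asymptotically the eigenfunctions of Lemma 2.

**Theorem 2.** *Keep the hypotheses of Theorem 1, and fix $\eta>0$. There are linear combinations $G_j$ of those $g_l$ with $|\log(\kappa_l/\kappa_j)|<\eta$, such that $P(G_j)=1$ and*

$$(2.1)\qquad (j\log\varrho)^{-\delta_K/2}e_j(z)=G_j(z)+o\big(\kappa_j^{\omega(z)/2}\big)$$

*locally uniformly in $R$. If $K$ or $\partial\Omega$ is connected, then $\inf\kappa_{j+1}/\kappa_j>1$. In that case all large $k_j$ are simple, and $G_j$ can be taken to be a unimodular multiple of $g_j$.*

For earlier work on the zeros and multiplicities of doubly orthogonal functions see [7] and [9]. We need one more lemma.

**Lemma 4.** *For each $h\in H$ there are $f_n\in H_\Omega$ such that $f_n/U_n\to h$ locally uniformly, $p_n(f_n)\to P_\infty(h)$ and $q_n(f_n)\to Q_\infty(h)$. If $y_n/U_n\to g$ as in Lemma 3(i), then $p_n(y_n,f_n)\to P_\infty(g,h)$ and $q_n(y_n,f_n)\to Q_\infty(g,h)$.*

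**Proof.** By (1.10), choose $h'\in H_\Omega+\mathcal E$ close to $h$ in $H$ and small in $L^2(\nu)$. Apply (ii) and (iii) to $C(U_nh')$, and take a diagonal sequence. Together with (i), this gives the first assertion. For the second, apply (i) to $f_n+ty_n$ and let the complex number $t$ tend to zero along each ray. ∎

**Proof of Theorem 2.** It suffices to prove (2.1) along a subsequence of any sequence of indices $l_n\to\infty$. Define $\lambda_n$ by $\lambda_n(\log\lambda_n)^{\delta_K-\delta_\Omega}=k_{l_n}$, so that $\lambda_n/\kappa_{l_n}\to1$. Put $y_n=(\log\lambda_n)^{-\delta_K/2}e_{l_n}$. This lies in $H_\Omega$; when $\delta_\Omega=1$, that follows from the boundary smoothness of the Bergman kernel. We have $p_n(y_n)=1$ and $p_n(y_n,\cdot)=q_n(y_n,\cdot)$. By (i) we may assume that $y_n/U_n\to g$, and Lemma 4 gives $P_\infty(g,\cdot)=Q_\infty(g,\cdot)$.

We check that no mass is lost. Take $f_n$ from Lemma 4 with $h=g$. Put $u_n=(y_n-f_n)/U_n$ and $s_n=C(U_nCu_n)$. Since $u_n\to0$ locally uniformly, (ii) gives $p_n(s_n)\to0$. Also

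$$(y_n-f_n-s_n)/U_n=(I-C)u_n+U_n^{-1}(I-C)(U_nCu_n)$$

tends to zero locally uniformly in $R\cup\partial\Omega$. So $q_n(y_n-f_n-s_n)\to0$ by (iii). Therefore

$$1-Q_\infty(g)=\lim q_n(y_n,y_n-f_n)=\lim q_n(y_n,s_n)=\lim p_n(y_n,s_n)=0 .$$

Thus $g$ is a normalized eigenfunction for $w_\infty$ with eigenvalue $1$. It is an approximate eigenfunction for $e^{v_n}w$, whose eigenfunctions are the $g_l/U_n$, with eigenvalues $\kappa_l/\lambda_n$. So $g$ differs by $o(1)$ in $H$ from a combination of those with $|\log(\kappa_l/\lambda_n)|<\eta/2$. Multiplying by $U_n$ and normalizing gives (2.1).

Now let $K$ or $\partial\Omega$ be connected. To study the multiplicity of the $\kappa_j$ we may multiply by $S$ and map conformally, and so assume that $w$ is locally constant and $\Gamma$ consists of analytic curves. Let $g$ be an eigenfunction with eigenvalue $\kappa$. Put $a=w$ on $\partial\Omega$ and $a=-\kappa w$ on $\partial K$. Then $ag\perp H(1)$, so $a\bar g\,ds=h\,dz$ for some $h\in H(1)$. By reflection, $g$ and $h$ are analytic on $\overline R$.

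The function $\operatorname{Im}\int gh\,dz$ is a nonconstant member of $\mathcal V$, with outer normal derivative $-a|g|^2$. By Hopf's lemma this derivative has no zero on the curves where the function is greatest and least, and it has opposite signs on them. So one of these curves lies in $\partial K$ and the other in $\partial\Omega$. Hence no eigenfunction vanishes anywhere on the connected one of these two boundaries, and every eigenspace has dimension one. Finally, $\kappa_1(x)/\kappa_0(x)$ is a continuous function on the torus of Lemma 2, so its minimum exceeds $1$. ∎

As an application we return to $(\alpha)$, and to the companion problem of continuation from inexact data,

$$(\beta)\qquad \Delta(\epsilon)=\sup\{|f(z_0)|:\ \|f\|_K\le\epsilon,\ \|f\|_\Omega\le1\}.$$

The exponents below are the classical ones of Walsh and of the two-constants theorem. Grabovsky and Hovsepyan [8] obtained sharp power laws for $(\beta)$ in particular geometries. Here we find the exact factors.

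**Theorem 3.** *Keep the hypotheses of Theorem 1, with $\delta_K=\delta_\Omega=0$. Let $z_0\in R$, $t=\omega(z_0)$ and $h(z)=(z-z_0)^{-1}$. Then, as $M\to\infty$ and $\epsilon\to0$,*

$$(3.1)\qquad \beta(M)\sim M^{-t/(1-t)}\,\Psi_1(\log M),\qquad \Delta(\epsilon)\sim\epsilon^{1-t}\,\Psi_2(\log\epsilon).$$

*Each $\Psi_i$ is the restriction to a line of a positive continuous function on a torus of dimension $N-1$.*

**Proof.** The quotient of $\mathcal V$ by the constants and the functions $\log|U_m|^2$, $m\in\Lambda$, is such a torus, and on it $v_n=-\omega\log\lambda_n$. Let $P_v,Q_v$ be the forms for $e^vw$. The function

$$\Phi_2(v)=\sup\{e^{v(z_0)/2}|g(z_0)|:\ P_v(g)\le1,\ Q_v(g)\le1\}$$

is well defined, positive and continuous on the torus. Take $\lambda_n=\epsilon_n^{-2}$. Lemmas 3(i) and 4 give $\epsilon_n^{t-1}\Delta(\epsilon_n)\to\Phi_2(v)$. This proves the second formula, with $\Psi_2(s)=\Phi_2(2s\omega)$.

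For the first, form $p_n,q_n,P_v,Q_v$ after dividing $\mu$ and $w$ by $|z-z_0|^2$. Put

$$\Phi_1(v)=\min\{P_v(g)^{1/2}:\ e^{v(z_0)/2}g(z_0)=1,\ Q_v(g)\le1\}.$$

The functions $U_m/U_m(z_0)$, with $m$ near a large negative multiple of $x^*$, show that $Q_v(g)$ can be made arbitrarily small with $g(z_0)$ fixed. So the minimum is a finite convex function, hence a continuous function, of the positive bound placed on $Q_v^{1/2}$. It follows that $\Phi_1$ is continuous on the torus. It is positive because the minimum is attained.

Take $\lambda_n=M_n^{2/(1-t)}$. As $b$ ranges over $H_\Omega$, the function $y=\lambda_n^{t/2}(z-z_0)(h-b)$ ranges over the members of $H_\Omega$ with $y(z_0)=\lambda_n^{t/2}$. In terms of the original norms,

$$p_n(y)^{1/2}=\lambda_n^{t/2}\|h-b\|_K,\qquad q_n(y)^{1/2}=\|b\|_\Omega/M_n+O(1/M_n).$$

Lemmas 3(i) and 4, with the continuity just noted, give $\lambda_n^{t/2}\beta(M_n)\to\Phi_1(v)$. This is the first formula, with $\Psi_1(s)=\Phi_1(-2s\omega/(1-t))$. ∎
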